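# Optimal Worst Case Complexity of Direct Search for Making the Gradient of a Convex Function Small

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dodangeh and Vicente proved that direct search drives the gradient norm of a smooth convex function of $n$ variables below $\epsilon$ within $\mathcal O(n^2\epsilon^{-1})$ function evaluations, provided the initial level set lies within a bounded distance of the solutions. We give a deterministic direct-search method that needs only $\mathcal O(n\epsilon^{-1/2}\log\epsilon^{-1})$ evaluations and no assumption on the level sets. It uses function values only to decide which of two points is better, and it can be run without knowing any problem constant.

A randomized variant removes the logarithmic factor. As a consequence, the optimal number of comparisons is of order $n\sqrt{\nu r/\epsilon}$ whenever $64\le\nu r/\epsilon\le n^2$, where $\nu$ is the Lipschitz constant of the gradient and $r$ is the initial distance to the solutions. We also obtain an accelerated r-linear rate in the strongly convex case.

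**Keywords:** Derivative-free optimization, direct search, comparison oracle, worst case complexity, acceleration, convexity.

## 1 Introduction

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is convex and has a $\nu$-Lipschitz gradient. The set $X_*$ of minimizers is assumed nonempty, and $r=\operatorname{dist}(x_0,X_*)$ is its distance to the starting point. We study direct search in its strictest sense: the method learns about $f$ only through *comparisons*, that is, by asking whether $f(x)<f(y)$. A comparison costs at most two function evaluations. Our question is how many comparisons are needed to find a point with $\|\nabla f(x)\|\le\epsilon$.

Worst case complexity (WCC) bounds for directional direct search with sufficient decrease began with Vicente [23], who obtained $\mathcal O(n^2\epsilon^{-2})$ evaluations without convexity. For convex functions, Dodangeh and Vicente [4, Theorem 4.2 and Corollary 4.1] lowered this to $\mathcal O(n^2\nu^2R\,\epsilon^{-1})$, under the assumption that

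$$R=\sup\{\operatorname{dist}(x,X_*):f(x)\le f(x_0)\}$$

is finite. One always has $R\ge r$, and $R$ can be infinite. Konečný and Richtárik [13] gave a simpler analysis with the same orders in $n$ and $\epsilon$. No choice of positive spanning set improves the factor $n^2$ in this type of bound [5], whereas random directions reduce it to $n$ [3, 9].

Accelerated comparison methods have appeared recently. Richtárik and Mahran [20] reach $f(x)-f_*\le\sigma$ deterministically with $\mathcal O(\sqrt A\,[n\log(2nA)+\log^2(2A)])$ comparisons, where $A=\nu r^2/\sigma$. Lobanov [15] needs $\mathcal O(n\sqrt A)$ comparisons for the same error in expectation. These results concern function values. Converting them through $\|\nabla f(x)\|^2\le2\nu(f(x)-f_*)$ gives order $n\nu r/\epsilon$ for the gradient, which is still the power of $\epsilon$ found in [4].

We obtain the optimal power. With $Q=2+\nu r/\epsilon$, our results are the following.

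- A deterministic method returns a point with $\|\nabla f(x)\|\le\epsilon$ after $\mathcal O(n\sqrt Q\log Q)$ comparisons. It stops by itself, without a bound on $r$ and without assuming $R<\infty$ (Theorem 4.2).
- At the cost of an additive logarithmic term, it can be run without knowing $\nu$ or $\epsilon$. It can also serve as the search step of the algorithm analyzed in [4] (Corollaries 4.1 and 4.2).
- A randomized variant uses $\mathcal O(\sqrt Q\,(n+\log Q))$ comparisons on average (Theorem 4.3). For $64\le\nu r/\epsilon\le n^2$ this is optimal up to a constant, even among methods that see exact function values (Theorem 6.1).

To our knowledge, these are the first bounds of order $\epsilon^{-1/2}$ on the gradient norm for a comparison method whose cost is linear in $n$. The main idea is to replace regularization, which comparisons cannot simulate, by minimization over balls of shrinking radii.

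Section 2 recalls the first-order theory and explains the obstacles. Section 3 describes the method. Sections 4 and 5 treat the convex and strongly convex cases. Section 6 contains the lower bound, and Section 7 discusses limitations.

Throughout, $n\ge2$ (a dummy variable can be added if $n=1$), $\|\cdot\|$ is the Euclidean norm, $B(c,\alpha)$ is a closed ball, and $e_1,\dots,e_n$ are the coordinate vectors. The class of convex functions on $\mathbb R^n$ with $\nu$-Lipschitz gradient is $\mathcal F^1_\nu(\mathbb R^n)$, and $f_*$ is the optimal value. In our results, $\mathcal O(\cdot)$ hides only absolute constants.

## 2 WCC of gradient-type methods and obstacles for direct search

Every $f\in\mathcal F^1_\nu(\mathbb R^n)$ satisfies

$$\langle\nabla f(x),s\rangle\le f(x+s)-f(x)\le\langle\nabla f(x),s\rangle+\frac\nu2\|s\|^2.\tag{2}$$

The gradient method needs $\mathcal O(Q)$ iterations to bring the gradient norm below $\epsilon$. Nesterov [18] observed that combining acceleration with gradient steps gives $\mathcal O(Q^{2/3})$, and that accelerating on the regularized function $f+\frac\lambda2\|\cdot-x_0\|^2$ gives $\mathcal O(\sqrt Q\log Q)$. The order $\mathcal O(\sqrt Q)$ is attained by combining an accelerated method with that of Kim and Fessler [12]. It is also attained by the accumulative regularization of Lan, Ouyang, and Zhang [14], which is related to the recursive regularization of [1, 8].

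With exact function values, these schemes can be imitated by finite differences. With comparisons they cannot, because $f$ and its positive multiples give the same answers. Neither the length of a gradient nor a comparison of regularized values is available, as is pointed out in [20].

A sharper analysis of polling cannot help either. Consider [4, Algorithm 3.1] with no search step, unit poll directions, and forcing function $\mathcal Ct^2$. Let $f(x)=\frac\nu2\|x\|^2$ for $\|x\|\le2\epsilon/\nu$, and $f(x)=2\epsilon\|x\|-2\epsilon^2/\nu$ elsewhere. A successful step of length $t$ satisfies $\mathcal Ct^2<2\epsilon t$. Hence at least $\mathcal C(r-\epsilon/\nu)/(2\epsilon)$ iterations are needed to reach $\|\nabla f(x)\|\le\epsilon$.

## 3 A direct-search method on shrinking balls

In Sections 3–5 we work under the following assumption.

**Assumption 3.1** *The function $f$ belongs to $\mathcal F^1_\nu(\mathbb R^n)$ and $X_*$ is nonempty.*

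### 3.1 Search and poll steps

Given points $a,b$ and a positive integer $M$, consider the grid $p_i=a+\frac iM(b-a)$, $i=0,\dots,M$. Let $\operatorname{Seg}_M(a,b)$ be the first $p_i$ such that $i=M$ or $f(p_{i+1})\ge f(p_i)$.

**Lemma 3.1** *The point $y=\operatorname{Seg}_M(a,b)$ can be found with $\lceil\log_2(M+1)\rceil$ comparisons. It minimizes $f$ over the grid, and*

$$\langle\nabla f(y),y-b\rangle\le\frac{\nu\|b-a\|^2}{2M}.$$

**Proof.** By convexity, the differences $f(p_{i+1})-f(p_i)$ are nondecreasing. Thus $y$ is a grid minimizer, and bisection on the index finds it. The inequality is trivial if $y=p_M$. If $y=p_i$ with $i<M$, then (2) and $f(p_{i+1})\ge f(y)$ give $\langle\nabla f(y),a-b\rangle\le\nu\|b-a\|^2/(2M)$. It remains to note that $y-b=(1-i/M)(a-b)$. □

The poll step estimates the steepest descent direction. Doing so by sign tests and bisection is an established idea [11, 21, 22, 24], and random orthonormal frames are used for this purpose in [22]. We need a version that assumes no lower bound on the gradient: it must return an accurate direction or prove that the gradient is small. For this we tilt every trial direction slightly towards the best coordinate direction.

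**Algorithm 3.1 (Poll step)**

**Initialization.** The input is a point $y$, a vector $d_0$ with $\|d_0\|\le1$, positive numbers $h,\delta,\eta$, and an orthonormal basis of $\mathbb R^n$, regarded as a list.

1. **Pivot.** Choose $p\in\{\pm e_1,\dots,\pm e_n\}$ minimizing $f(y+hp)$. Say that a vector $d$ *passes* if $f(y+h(d+\eta p))<f(y)$. If $d_0$ does not pass, stop and declare the poll unsuccessful.
2. **Signs.** In the next step, the *sign* of a unit vector $d$ is $+$ if $d$ passes. Otherwise it is $-$ if $-d$ passes. If neither passes, stop and declare the poll unsuccessful.
3. **Merging.** For $\ell=1,\dots,\lceil\log_2n\rceil$, split the list into consecutive pairs, keeping any leftover vector. Replace each pair $(q,q')$ by $w(\theta)=q\cos\theta+q'\sin\theta$, where $\theta$ is found as follows.
   - Start from the interval $[0,\pi]$ if $q'$ has sign $+$, and from $[-\pi,0]$ otherwise.
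   - Bisect $\ell+1+\lceil\log_2(1/\delta)\rceil$ times. At a midpoint $t$, keep the right half if $-q\sin t+q'\cos t$ has sign $+$, and the left half otherwise.
   - Let $\theta$ be the midpoint of the final interval.
4. **Output.** Declare the poll successful and return the remaining unit vector $w$.

Round $\ell$ has at most $2n/2^\ell$ pairs. The number $T$ of signs computed by a successful poll depends only on $n$ and $\delta$, and for $\delta\le1/8$ it satisfies

$$T=\mathcal O(n\log(1/\delta)).\tag{3}$$

Every poll uses at most $2n+2T$ comparisons.

**Lemma 3.2** *Let $\delta\le1/8$, $\eta\le\delta^3/(100n^2)$, and $g=\nabla f(y)$. Suppose that $\langle g,d_0\rangle\le\nu h$.*

*(i) If the poll is unsuccessful, then $\|g\|\le4\sqrt n\,\nu h/\eta$.*

*(ii) If it is successful, then $g\ne0$, and $u=-g/\|g\|$ satisfies $\langle u,d_0\rangle\ge-\eta$ and $\|w-u\|\le\delta$.*

**Proof.** (i) Some vector $d$ with $\|d\|\le1$ and $\langle g,d\rangle\le\nu h$ has failed to pass: it is either $d_0$ or one of two opposite vectors. By (2),

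$$0\le\langle g,d+\eta p\rangle+2\nu h\le\eta\langle g,p\rangle+3\nu h.$$

The choice of $p$ and (2) also give $\langle g,p\rangle\le-\|g\|_\infty+\nu h/2$. Hence $\|g\|_\infty\le3\nu h/\eta+\nu h/2\le4\nu h/\eta$.

(ii) If $d$ passes, then $\langle g,d+\eta p\rangle<0$ by (2), so $g\neq0$ and $\langle u,d\rangle\ge-\eta$. This applies to $d_0$, and it shows that

$$\text{sign }+\ \Rightarrow\ \langle u,d\rangle\ge-\eta,\qquad\text{sign }-\ \Rightarrow\ \langle u,d\rangle\le\eta.\tag{4}$$

The list stays orthonormal. Consider a pair in round $\ell$ and put $\varphi(t)=\langle u,w(t)\rangle$. By (4) and $\varphi'(\pm\pi)=-\varphi'(0)$, each interval of the bisection has $\varphi'\ge-\eta$ at its left end and $\varphi'\le\eta$ at its right end. The final half-width $\omega$ satisfies $\omega\le\delta2^{-\ell}$ and $\sin\omega\ge\delta2^{-\ell}/4$. Since $\varphi'(\theta\pm\omega)=\varphi'(\theta)\cos\omega\mp\varphi(\theta)\sin\omega$, we get

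$$|\varphi'(\theta)|\le\psi\tan\omega,\qquad\text{where }\psi=\varphi(\theta)+\frac\eta{\sin\omega}.$$

In particular $\psi\ge0$. The projection of $u$ onto the plane of the pair has length

$$\lambda=\sqrt{\varphi(\theta)^2+\varphi'(\theta)^2}\le\frac\psi{\cos\omega}+\frac\eta{\sin\omega}.$$

Therefore

$$\varphi(\theta)\ge\lambda\cos\omega-\frac{2\eta}{\sin\omega}.\tag{5}$$

Let $\Lambda_\ell\le1$ be the length of the projection of $u$ onto the span of the list after round $\ell$, with $\Lambda_0=1$. Applying (5) to all pairs and using the triangle inequality,

$$\Lambda_\ell\ge\Lambda_{\ell-1}\cos\omega-\frac{2\sqrt n\,\eta}{\sin\omega}\ge\Lambda_{\ell-1}-\frac{\delta^2}{2\cdot4^\ell}-\frac{8\sqrt n\,2^\ell\eta}\delta.$$

The last round starts with exactly two vectors, so there (5) gives this bound with $\langle u,w\rangle$ in place of $\Lambda_\ell$. Summing over the rounds, and using $\sum_\ell2^\ell\le4n$,

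$$\langle u,w\rangle\ge1-\frac{\delta^2}6-\frac{32n^{3/2}\eta}\delta\ge1-\frac{\delta^2}2.$$

For unit vectors this means $\|w-u\|\le\delta$. □

### 3.2 The algorithm

The inner routine performs at most $N\ge2$ iterations in a ball. Its polls follow one of two rules.

- **Deterministic polling** uses the coordinate basis, with
$$\delta=\frac1{8\sqrt N},\qquad\eta=\frac{\delta^3}{100n^2}.$$
- **Random polling** uses the columns of a new, independent, Haar distributed orthogonal matrix at each poll, with
$$\delta=\frac n{8(n+\log_2N)},\qquad\eta=\frac{\delta^3\,2^{-T}}{100n^2N^2}.$$

Both rules satisfy the conditions on $\delta$ and $\eta$ in Lemma 3.2, as well as $\eta\le1/(4\sqrt N)$.

**Algorithm 3.2 (Search in a ball)**

**Initialization.** The input is a center $c$, a radius $\alpha>0$, and an integer $N\ge2$. Set $a_0=c$, $v_0=0$, $M=\lceil4\sqrt nN^2/\eta\rceil$, and $h=\alpha/M$.

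**For** $k=0,\dots,N-1$:

1. **Search step.** Set $z_k=c+\alpha v_k/\sqrt{N+\|v_k\|^2}$ and $y_k=\operatorname{Seg}_M(a_k,z_k)$.
2. **Poll step.** Poll at $y_k$ with $d_0=(y_k-z_k)/(2\alpha)$. If the poll is unsuccessful, return $y_k$ with status *stationary*. Otherwise let $w_k$ be its output.
3. **Boundary test.** If $\langle w_k,y_k-c\rangle>\alpha/2$, return $y_k$ with status *blocked*.
4. **Update.** Set $a_{k+1}=\operatorname{Seg}_M(y_k,c+\alpha w_k)$ and $v_{k+1}=v_k+w_k$.

Return $a_N$, with status *short* if $\|v_N\|\le4\sqrt N$ and *long* otherwise.

Several ingredients have known origins. Summing unit gradient directions is the device by which [20] adapts Nemirovski's subspace method [16] to comparisons. The point $z_k$ is a dual averaging iterate [17], coupling by a segment search is used in [19], and Step 4 is a Frank–Wolfe step [7]. Testing $\|v_N\|$ against $\sqrt N$ resembles cumulative step size adaptation in evolution strategies [10].

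A call that ends with status short or long is said to be *complete*. All points $a_k,y_k,z_k$ lie in $B(c,\alpha)$, and

$$f(c)=f(a_0)\ge f(y_0)\ge f(a_1)\ge f(y_1)\ge\cdots.\tag{6}$$

Lemma 3.1 gives $\langle\nabla f(y_k),d_0\rangle\le\nu\alpha/M=\nu h$, so Lemma 3.2 applies to every poll. In particular,

$$\|\nabla f(y_k)\|\le\nu\alpha/N^2\quad\text{if $y_k$ is returned with status stationary.}\tag{7}$$

One iteration uses $\mathcal O(n+T+\log M)$ comparisons. By (3), this is

$$\mathcal O(n\log N)\ \text{ with deterministic polling},\qquad\mathcal O(n+\log N)\ \text{ with random polling}.\tag{8}$$

For the second bound we used $n\log(1+t/n)\le t$.

The outer method first enlarges the radius until a call is short. It then shrinks the radius down to a tolerance $\tau$, moving the center each time.

**Algorithm 3.3 (Direct search on shrinking balls)**

**Initialization.** Choose $x_0$ and a step size tolerance $\tau>0$.

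1. **Expansion.** For $j=1,2,\dots$, call Algorithm 3.2 with $(c,\alpha,N)=(x_0,4^j\tau,2^j)$. If the status is stationary, return the resulting point. If it is short, name that point $c_0$, set $J=j$, and go to Step 2.
2. **Contraction.** For $i=0,\dots,J-1$, call Algorithm 3.2 with center $c_i$ and
$$\alpha_i=4^{J-i}\tau,\qquad N_i=\lceil2^J(2/3)^i\rceil.$$
Let $c_{i+1}$ be the resulting point. If the status is stationary or blocked, return $c_{i+1}$.
3. **Output.** Return $c_J$.

We denote the returned point by $\hat x$. By (6), $f(\hat x)\le f(x_0)$. If the method stops in Step 1, we still write $J$ for the index of the last expansion call. Every call has $2\le N\le2^J$, and the total number of inner iterations is at most

$$2^{J+1}+3\cdot2^J+J\le6\cdot2^J.\tag{9}$$

## 4 WCC of the method for convex functions

### 4.1 Global rate on function values in a ball

We first study one call of Algorithm 3.2. At a successful poll, write

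$$G_k=\|\nabla f(y_k)\|,\qquad u_k=-\nabla f(y_k)/G_k,\qquad\xi_k=w_k-\langle w_k,u_k\rangle u_k.$$

Then $\|\xi_k\|\le\delta$ and $\langle w_k,u_k\rangle\ge7/8$. For a complete call and $z\in B(c,2\alpha)$, the accumulated poll error is

$$E(z)=\frac1{\alpha\sqrt N}\left|\sum_{k=0}^{N-1}\langle\xi_k,z-z_k\rangle\right|.$$

For other calls we set $E(z)=0$. With deterministic polling,

$$E(z)\le3\delta\sqrt N<1.\tag{10}$$

In the proofs of this subsection we take $c=0$ and $\alpha=\nu=1$. This amounts to replacing $f$ by $x\mapsto f(c+\alpha x)/(\nu\alpha^2)$, which does not change the outcome of any comparison.

The first lemma applies to points both inside and outside the ball. It will give the convergence rate and also justify the test for the radius.

**Lemma 4.1** *In a complete call, every $z\in B(c,2\alpha)$ with $f(z)\le f(a_N)$ satisfies*

$$\frac12\sum_{k=0}^{N-1}\frac{f(y_k)-f(z)}{G_k}\le(\|z-c\|-\alpha)\|v_N\|+(2+E(z))\,\alpha\sqrt N.\tag{11}$$

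**Proof.** The function $\Phi(v)=\sqrt{N+\|v\|^2}$ has $\nabla\Phi(v_k)=z_k$ and $\nabla^2\Phi\preceq I/\sqrt N$. Hence

$$\Phi(v_{k+1})\le\Phi(v_k)+\langle w_k,z_k\rangle+\frac1{2\sqrt N}.$$

We sum over $k$ and use $\Phi(0)=\sqrt N$, $\Phi(v_N)\ge\|v_N\|$, and $v_N=\sum_kw_k$ to get

$$\sum_k\langle w_k,z-z_k\rangle\le(\|z\|-1)\|v_N\|+\tfrac32\sqrt N.\tag{12}$$

Convexity and (6) give $\langle u_k,z-y_k\rangle\ge(f(y_k)-f(z))/G_k\ge0$. Lemma 3.2(ii) gives $\langle u_k,y_k-z_k\rangle\ge-2\eta$. Since $\frac12\le\langle w_k,u_k\rangle\le1$,

$$\langle w_k,z-z_k\rangle\ge\frac{f(y_k)-f(z)}{2G_k}-2\eta+\langle\xi_k,z-z_k\rangle.$$

Inserting this in (12) and using $2\eta N\le\sqrt N/2$ proves (11). □

Next we show that the ball does not obstruct descent unless the call is blocked.

**Lemma 4.2** *In a complete call, if $G_k\ge12\nu\alpha/N^2$, then*

$$f(y_k)-f(a_{k+1})\ge\frac{G_k^2}{256\,\nu}.$$

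**Proof.** We first bound the gradients. We have $y_0=0$, and $w_0$ belongs to the grid that defines $a_1$. By (2) and (6),

$$f(y_1)\le f(w_0)\le f(0)-\tfrac78G_0+\tfrac12.$$

Iteration $1$ is not blocked, so $\langle u_1,y_1\rangle\le\frac12+\delta\le\frac58$. Thus (2) also gives

$$f(0)\le f(y_1)+\tfrac58G_1+\tfrac12.$$

Adding these inequalities and using $G_1\le G_0+1$ yields $G_0\le13/2$. Hence $G_k\le G_0+1<16$ for all $k$.

Now put $d=w_k-y_k$. Then $\|d\|\le2$, and $\langle w_k,d\rangle\ge\frac12$ because iteration $k$ is not blocked. It follows that $\langle u_k,d\rangle\ge\frac12-2\delta\ge\frac14$. For $t\in[0,1]$,

$$f(y_k+td)-f(y_k)\le-\frac{tG_k}4+2t^2=2\Big(t-\frac{G_k}{16}\Big)^2-\frac{G_k^2}{128}.$$

Some grid value of $t$ is within $1/(2M)$ of $G_k/16\in[0,1]$. Since $M\ge N^2\ge12/G_k$, the squared term then contributes at most $G_k^2/288$. The result follows from Lemma 3.1. □

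Define

$$m(c,t)=\min_{x\in B(c,t)}f(x).$$

Let $z'$ and $z''$ be the minimizers of $f$ over $B(c,\alpha)$ and $B(c,2\alpha)$, respectively, that are closest to $c$. To each call we associate

$$E=\max\{E(z'),E(z'')\},\qquad K=2^{10}(6+E)^2.\tag{13}$$

**Theorem 4.1** *A complete call satisfies*

$$f(a_N)-m(c,\alpha)\le K\nu\alpha^2/N^2.$$

*If its status is short, the same bound holds for $f(a_N)-m(c,2\alpha)$.*

**Proof.** Take $z=z'$ for the first claim and $z=z''$ for the second. Put $\Delta_k=f(y_k)-f(z)$ for $k<N$, and $\Delta_N=f(a_N)-f(z)$. This sequence is nonincreasing, and we may assume $\Delta_N>0$. In both cases Lemma 4.1 gives

$$\sum_{k<N}\frac{\Delta_k}{G_k}\le2(6+E)\sqrt N.$$

If some $G_k<12/N^2$, then convexity gives $\Delta_N\le\Delta_k\le3G_k\le36/N^2$, which suffices. Otherwise $\Delta_k-\Delta_{k+1}\ge G_k^2/256$ for all $k$, by Lemma 4.2. We conclude as in [20, proof of Theorem 2.1], by telescoping and Jensen's inequality:

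$$\frac1{\Delta_N}\ge\sum_{k<N}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k\Delta_{k+1}}\ge\frac1{256}\sum_{k<N}\Big(\frac{\Delta_k}{G_k}\Big)^{-2}\ge\frac{N^3}{256}\Big(\sum_{k<N}\frac{\Delta_k}{G_k}\Big)^{-2}\ge\frac{N^2}K.\qquad\square$$

A short call therefore certifies near optimality in a ball twice as large as the one searched. The next lemma shows that the expansion ends once the radius is of order $r$.

**Lemma 4.3** *If some $x_*\in X_*$ satisfies $\|x_*-c\|\le\alpha/4$ and $E(x_*)\le1$, then the status is stationary or short.*

**Proof.** At a successful poll, convexity gives $\langle u_k,y_k\rangle\le\langle u_k,x_*\rangle\le\frac14$. Thus $\langle w_k,y_k\rangle\le\frac38$, and the call is never blocked. If it is complete, (11) with $z=x_*$ gives $0\le-\frac34\|v_N\|+3\sqrt N$, so it is short. □

### 4.2 WCC bounds

To pass from function values to gradients, we use the slope of $f$ at scale $\alpha$,

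$$S(c,\alpha)=\frac{f(c)-m(c,\alpha)}\alpha.$$

Similar normalized gaps appear in [2, 25]. The key fact is part (ii) below: moving to an approximate minimizer over the ball allows the scale to be reduced with only an additive loss in the slope. It plays the role that regularization plays in [1, 8, 14].

**Lemma 4.4** *Let $c\in\mathbb R^n$ and $\alpha,\alpha'>0$.*

*(i) One has $\|\nabla f(c)\|\le S(c,\alpha)+\nu\alpha/2$.*

*(ii) If $y\in B(c,\alpha)$ and $f(y)\le m(c,\alpha)+\sigma$, then $S(y,\alpha')\le S(c,\alpha)+\sigma/\alpha'$.*

*(iii) If a call with center $c$ and radius $\alpha$ is blocked at $y_k$, then $\|\nabla f(y_k)\|\le3S(c,\alpha)$.*

**Proof.** For (i), apply (2) to a step of length $\alpha$ along $-\nabla f(c)$.

For (ii), note that $t\mapsto m(c,t)$ is convex, being a partial minimum of $f(x)$ over the convex set $\{(x,t):\|x-c\|\le t\}$. Since $m(c,0)=f(c)$ and $B(y,\alpha')\subset B(c,\alpha+\alpha')$,

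$$m(y,\alpha')\ge m(c,\alpha+\alpha')\ge m(c,\alpha)-\alpha'S(c,\alpha)\ge f(y)-\sigma-\alpha'S(c,\alpha).$$

For (iii), the boundary test gives $\langle u_k,y_k-c\rangle\ge(\frac12-\delta)\alpha\ge\frac38\alpha$. By convexity, $\alpha S(c,\alpha)\ge f(c)-f(y_k)\ge\frac38\alpha G_k$. □

Let $\bar K$ be the value of $K$ for the short expansion call, and let $K_i$ be its value for contraction call $i$. Each is set to zero if there is no such call.

**Lemma 4.5** *With either polling rule, the output of Algorithm 3.3 satisfies*

$$\|\nabla f(\hat x)\|\le\nu\tau\Big(1+3\bar K+12\sum_{i\ge0}(9/16)^iK_i\Big).\tag{14}$$

**Proof.** Expansion calls have $\alpha/N^2=\tau$, and contraction calls have $\alpha_i/N_i^2\le(9/16)^i\tau$. If any call is stationary, (7) therefore proves the claim.

Otherwise the contraction is reached. Since $B(c_0,\alpha_0)\subset B(x_0,2\alpha_0)$, the second part of Theorem 4.1 gives $S(c_0,\alpha_0)\le\bar K\nu\tau$. For each complete contraction call, the first part of Theorem 4.1 and Lemma 4.4(ii), with $\alpha_{i+1}=\alpha_i/4$, give

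$$S(c_{i+1},\alpha_{i+1})\le S(c_i,\alpha_i)+\frac{4K_i\nu\alpha_i}{N_i^2}\le S(c_i,\alpha_i)+4(9/16)^iK_i\nu\tau.$$

All these slopes are thus at most $\nu\tau(\bar K+4\sum_i(9/16)^iK_i)$. If a contraction call is blocked, apply Lemma 4.4(iii). If none is, apply Lemma 4.4(i) at $c_J$, where $\alpha_J=\tau$. □

We can now state the main result. Set $\kappa=2^{21}$; no attempt has been made to optimize this constant.

**Theorem 4.2** *Let Assumption 3.1 hold and put $Q_\tau=2+r/\tau$. With deterministic polling, Algorithm 3.3 stops after at most $24\sqrt{Q_\tau}$ inner iterations and $\mathcal O(n\sqrt{Q_\tau}\log Q_\tau)$ comparisons. Its output satisfies*

$$\|\nabla f(\hat x)\|\le\kappa\nu\tau,\qquad f(\hat x)-f_*\le40\kappa\nu\tau(r+\tau).$$

*In particular, the choice $\tau=\epsilon/(\kappa\nu)$ gives $\|\nabla f(\hat x)\|\le\epsilon$ after*

$$\mathcal O\big(n\sqrt Q\log Q\big),\qquad Q=2+\nu r/\epsilon,$$

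*comparisons and function evaluations.*

**Proof.** Let $j_*$ be the least $j\ge1$ with $4^j\tau\ge4r$. Then $4^{j_*}\tau\le16(r+\tau)$, so $2^{j_*}\le4\sqrt{Q_\tau}$. By (10) and Lemma 4.3, $J\le j_*$. The counts now follow from (8) and (9).

By (10) and (13), every $K$ is at most $49\cdot2^{10}$. Since $3+12\cdot\frac{16}7<31$, the factor in parentheses in (14) is at most $1+31\cdot49\cdot2^{10}<\kappa$.

Finally, adding the radii gives $\|\hat x-x_0\|\le\frac73\,4^J\tau$. Hence $\operatorname{dist}(\hat x,X_*)\le40(r+\tau)$, and convexity gives the bound on $f(\hat x)-f_*$. □

For $\tau\le r$, a run with $k$ inner iterations thus has gradient norm $\mathcal O(\nu r/k^2)$ and error $\mathcal O(\nu r^2/k^2)$ in function values. The corresponding rates in [4] are of order $1/k$.

The constant $\nu$ was used only to translate $\epsilon$ into $\tau$. Decreasing the tolerance geometrically removes this use.

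**Corollary 4.1** *Fix any $\tau_0>0$. Run Algorithm 3.3 from $x_0$, with deterministic polling, for $\tau_s=4^{-s}\tau_0$, $s=0,1,\dots$. For every $\epsilon\in(0,\nu\tau_0]$, after*

$$\mathcal O\big(n\sqrt Q\log Q+n\log(2+\nu\tau_0/\epsilon)\big)$$

*comparisons, the latest output and all later outputs have gradient norm at most $\epsilon$.*

**Proof.** Let $\bar s$ be the least $s$ with $\kappa\nu\tau_s\le\epsilon$. By Theorem 4.2, every run with $s\ge\bar s$ meets the target. Moreover, $\bar s=\mathcal O(\log(2+\nu\tau_0/\epsilon))$ and $\tau_{\bar s}>\epsilon/(4\kappa\nu)$. Runs with $\tau_s\ge r$ cost $\mathcal O(n)$ each. The other runs with $s\le\bar s$ cost $\mathcal O(n\sqrt{r/\tau_s}\log Q)$ each, and these bounds form a geometric sum. □

The same order is attained within the algorithmic class of [4], if one allows a search step with more than $\mathcal O(n)$ evaluations.

**Corollary 4.2** *Suppose that $R<\infty$. Consider [4, Algorithm 3.1] with directions $\pm e_i$, forcing function $\mathcal Ct^2$, and initial step size $\tau_0$, the step size being kept after a success and halved after a failure. There is a deterministic search step, using no problem constant, with the following property. For every $\epsilon\in(0,\nu\tau_0]$, an iterate with gradient norm at most $\epsilon$ is reached within*

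$$\mathcal O\Big(n\sqrt{Q_R}\log Q_R+n\log\big(2+\sqrt n(\nu+\mathcal C)\tau_0/\epsilon\big)\Big),\qquad Q_R=2+\nu R/\epsilon,$$

*function evaluations.*

**Proof.** At an iterate $x$ with step size $t$, the search step evaluates the points $x\pm te_i$. If none has value below $f(x)-\mathcal Ct^2$, both the search and the poll fail. Otherwise the search step runs Algorithm 3.3 from such a point, with tolerance $4^{-s}\tau_0$, where $s$ counts the earlier successes. Algorithm 3.3 does not increase $f$, so its output has sufficient decrease and is accepted.

Every run starts within distance $R$ of $X_*$. The successful iterations needed to reach the target are therefore counted as in Corollary 4.1, with $R$ in place of $r$. At an unsuccessful iteration, (2) gives $\|\nabla f(x)\|\le\sqrt n(\nu/2+\mathcal C)t$. Since $t$ is then halved, the cost of these iterations is covered by the second term. □

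### 4.3 Random polling

The factor $\log Q$ comes from the accuracy $\delta\sim N^{-1/2}$, which protects against poll errors that all point the same way. With a random basis, the errors cancel.

**Lemma 4.6** *With random polling, every $z\in B(c,2\alpha)$ fixed before the call satisfies*

$$\mathbb E[E(z)^2]\le\frac n{(n+\log_2N)^2}\le\frac14,$$

*conditionally on all earlier calls.*

**Proof.** Normalize $c=0$ and $\alpha=1$. Suppose that iteration $k$ is reached and $\nabla f(y_k)\ne0$. Let $u_k$ be the unit steepest descent direction there and $U$ the matrix drawn for the poll. Let $\bar w_k$ be the result of merging the columns of $U$ with exact signs, meaning that $d$ has sign $+$ if and only if $\langle u_k,d\rangle\ge0$. Put

$$\bar\xi_k=\bar w_k-\langle\bar w_k,u_k\rangle u_k,\qquad X_k=\langle\bar\xi_k,z-z_k\rangle.$$

For all other $k<N$, put $X_k=0$. Exact signs satisfy (4), so the proof of Lemma 3.2 gives $\|\bar\xi_k\|\le\delta$.

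Condition on everything before $U$ is drawn, which fixes $u_k$ and $z_k$. Let $V$ be orthogonal with $Vu_k=u_k$. Replacing $U$ by $VU$ preserves its law and all exact signs, and it maps $\bar\xi_k$ to $V\bar\xi_k$. The law of $\bar\xi_k$ is thus invariant under the orthogonal group of $u_k^\perp$. Since $\|z-z_k\|\le3$, the variable $X_k$ has conditional mean zero and conditional variance at most $9\delta^2/(n-1)$. Consequently,

$$\mathbb E\Big[\Big(\sum_kX_k\Big)^2\Big]\le\frac{18N\delta^2}n.\tag{15}$$

By (4), a successful poll can have $w_k\ne\bar w_k$ only if it requests the sign of some $d$ with $|\langle u_k,d\rangle|\le\eta$. Each requested direction has the form $U\tilde d$, where the unit vector $\tilde d$ is determined by the preceding signs. There are fewer than $2^T$ possible vectors $\tilde d$. For each of them $U\tilde d$ is uniform on the sphere, and

$$\mathbb P\big(|\langle u_k,U\tilde d\rangle|\le\eta\big)\le\eta\sqrt n.$$

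Indeed, for $n\ge3$ the density of a coordinate is at most $\sqrt{n/(2\pi)}$, and for $n=2$ the probability is $\frac2\pi\arcsin\eta$. So the event $H$ that some successful poll has $w_k\ne\bar w_k$ has probability at most $N2^T\eta\sqrt n$.

Whether or not the call is complete,

$$E(z)\le\frac1{\sqrt N}\Big|\sum_kX_k\Big|+6\delta\sqrt N\,\mathbf 1_H.$$

By the choice of $\eta$, the last term has second moment at most $36\delta^2N^22^T\eta\sqrt n\le\delta^2/n$. Together with (15), this gives

$$\mathbb E[E(z)^2]\le\frac{38\delta^2}n\le\frac n{(n+\log_2N)^2}.$$

The bound $1/4$ follows from $(n+1)^2\ge4n$. □

**Theorem 4.3** *Let Assumption 3.1 hold. With random polling, Algorithm 3.3 stops almost surely, its expected number of comparisons is*

$$\mathcal O\big(\sqrt{Q_\tau}\,(n+\log Q_\tau)\big),$$

*and $\mathbb E\|\nabla f(\hat x)\|\le\kappa\nu\tau$.*

**Proof.** Let $j_*$ be as in the proof of Theorem 4.2, and let $x_*$ be the minimizer closest to $x_0$. Consider an expansion call with $j\ge j_*$. By Lemma 4.6 and Markov's inequality, $E(x_*)\le1$ with conditional probability at least $3/4$. In that case Lemma 4.3 shows that it is the last expansion call. Hence $\mathbb P(J\ge j_*+t)\le4^{-t}$ for all integers $t\ge0$. By (8) and (9), the run costs $\mathcal O(2^J(n+J))$ comparisons. The expectation of this quantity is $\mathcal O(2^{j_*}(n+j_*))$, as claimed.

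Next, (13) implies $K\le2^{10}(42+7E^2)$. Let $E_j$ be the value of $E$ in expansion call $j$, or zero if that call is not made. Applying Lemma 4.6 to $z'$ and $z''$,

$$\mathbb E\sum_{j\ge1}E_j^2\le2\sum_{j\ge1}\frac n{(n+j)^2}\le2.$$

Whichever call is accepted, $\bar K\le2^{10}(42+7\sum_jE_j^2)$, and so $\mathbb E\bar K\le56\cdot2^{10}$. Lemma 4.6 gives the same bound for each $\mathbb EK_i$. We conclude from (14), since $1+31\cdot56\cdot2^{10}<\kappa$. □

## 5 Global rate under strong convexity

Suppose now that $f$ is also strongly convex with constant $\mu>0$, and let $x_*$ be its minimizer. Then

$$\|x-x_*\|\le\frac{\|\nabla f(x)\|}\mu,\qquad f(x)-f_*\le\frac{\|\nabla f(x)\|^2}{2\mu}.\tag{16}$$

The cost of Algorithm 3.3 adapts to the distance from its starting point to the solution. Restarting it from its own output therefore gives an accelerated r-linear rate, with no knowledge of $\nu$ or $\mu$.

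**Theorem 5.1** *Fix $x_0$ and $\tau_0>0$. For $s\ge0$, let $x_{s+1}$ be the output of Algorithm 3.3 with deterministic polling, starting point $x_s$, and tolerance $4^{-s}\tau_0$. Then, for $s\ge1$,*

$$\|\nabla f(x_s)\|\le\frac{4\kappa\nu\tau_0}{4^s},\qquad\|x_s-x_*\|\le\frac{4\kappa\nu\tau_0}{\mu\,4^s},\qquad f(x_s)-f_*\le\frac{8(\kappa\nu\tau_0)^2}{\mu\,16^s}.$$

*Every run after the first uses $\mathcal O\big(n\sqrt{\nu/\mu}\,\log(2\nu/\mu)\big)$ comparisons.*

**Proof.** The first inequality is given by Theorem 4.2, and the other two follow from (16). For the run starting at $x_s$ with $s\ge1$, the ratio of initial distance to tolerance is thus at most $4\kappa\nu/\mu$. Theorem 4.2 then gives its cost. □

By comparison, the rate in [4, Theorem 5.1] corresponds to order $n^2\nu/\mu$ evaluations per constant factor of progress, when the forcing constant is tuned to $\nu$. The method of [15, Theorem 4.2] needs order $n\sqrt{\nu/\mu}$, but it is randomized and uses the value of $\nu/\mu$.

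## 6 A comparison with lower bounds

We use the following result of Dorn et al. [6, Theorem 2.1]. Methods may be adaptive and randomized. Their queries and output are Borel functions of an independent seed and of the previous answers, and their budget is fixed in advance.

*Let $L,r>0$ and $0<\sigma\le Lr^2/32$. Suppose a method returns a point with $f(x)-f_*\le\sigma$, with probability at least $2/3$, for every $f\in\mathcal F^1_L(\mathbb R^n)$ having a minimizer in $B(0,r)$. Then its budget is at least $\frac n{4096}\min\{n,\sqrt{Lr^2/\sigma}\}$ exact function values.*

In this section, $r$ denotes a given upper bound on the initial distance.

**Theorem 6.1** *Let $64\le\nu r/\epsilon\le n^2$. Consider the task of returning a point with $\|\nabla f(x)\|\le\epsilon$, with probability at least $2/3$, for every $f\in\mathcal F^1_\nu(\mathbb R^n)$ having a minimizer in $B(x_0,r)$. The least budget that suffices is*

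$$\Theta\big(n\sqrt{\nu r/\epsilon}\big),$$

*both for comparisons and for exact function values.*

**Proof.** Two function values determine a comparison. It is therefore enough to prove the upper bound for comparisons and the lower bound for values.

For the upper bound, use random polling with $\tau=\epsilon/(6\kappa\nu)$. Abort the run if it exceeds six times the bound on the expected cost in Theorem 4.3. By Markov's inequality, the probability of aborting or of missing the target is at most $\frac16+\frac16$. Since $\log Q=\mathcal O(n)$, the budget is $\mathcal O(n\sqrt{\nu r/\epsilon})$.

For the lower bound we use the usual regularization argument. Take $x_0=0$, and let $f\in\mathcal F^1_{\nu/2}(\mathbb R^n)$ have a minimizer $x_*\in B(0,r)$. Put

$$F=f+\frac\epsilon{2r}\|\cdot\|^2.$$

Then $F\in\mathcal F^1_\nu(\mathbb R^n)$, and one value of $f$ gives one value of $F$. The minimizer of $F$ lies in $B(0,r)$, because $F(x)>F(x_*)$ whenever $\|x\|>\|x_*\|$. If $\|\nabla F(x)\|\le\epsilon$, then (16), applied to $F$ with $\mu=\epsilon/r$, gives

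$$f(x)\le F(x)\le\min F+\frac{\epsilon r}2\le f_*+\epsilon r.$$

The quoted result applies with $L=\nu/2$ and $\sigma=\epsilon r$. It shows that at least $\frac n{4096}\sqrt{\nu r/(2\epsilon)}$ values are needed. □

Table 1 collects the bounds. For $Q>n^2$, cutting planes need only $n^2$ comparisons up to logarithmic factors (see [24] and [20, Proposition E.1]), so the range in Theorem 6.1 cannot be substantially enlarged.

| Result | Deterministic | Needs $R<\infty$ | Cost of $\lVert\nabla f\rVert\le\epsilon$ |
|---|---|---|---|
| [4], best forcing constant | yes | yes | $n^2\nu R/\epsilon$ |
| [20], converted | yes | no | $Q\,[n\log(nQ)+\log^2Q]$ |
| [15], converted | no | no | $nQ$ |
| Theorem 4.2 | yes | no | $n\sqrt Q\log Q$ |
| Theorem 4.3 | no | no | $n\sqrt Q$ |
| Lower bound | – | – | $n\sqrt Q$ |

Table 1: Orders of the number of evaluations for $64\le\nu r/\epsilon\le n^2$. The converted bounds use the accuracy $\epsilon^2/(2\nu)$ in function values.

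## 7 Conclusions

We have lowered the WCC bound of direct search on smooth convex functions from $\mathcal O(n^2\epsilon^{-1})$ to $\mathcal O(n\epsilon^{-1/2}\log\epsilon^{-1})$ evaluations. The level set radius $R$ is replaced by the initial distance $r$, and the sufficient decrease test by plain comparisons. With random polling, and in the range of Theorem 6.1, comparisons are as powerful as exact function values for making the gradient small.

The gain requires a new method, since Section 2 shows that polling with a fixed quadratic forcing function cannot achieve it. Our results concern oracle complexity. They assume exact comparisons and a gradient that is Lipschitz on all of $\mathbb R^n$, their constants are large, and we report no numerical experiments. The ratio $h/\alpha$ is polynomially small in $n$ and $N$ for deterministic polling, but exponentially small in $n$ in our analysis of random polling. We do not know whether a deterministic comparison method can avoid the factor $\log Q$.
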